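# Order-Optimal Link Activation in Hybrid Hierarchical Federated Learning with Large Steps and Ill-Conditioned Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hybrid hierarchical federated learning (HHFL), a client covered by several edge servers (ESs) may exchange models with all of them. The extra links consume resources, and deciding which to keep was left open. We solve this problem up to a universal constant factor in the following regime. The losses are $L$-smooth and $\mu$-strongly convex, with $L/\mu$ above an explicit polynomial threshold. The step size is a constant in $[2/(LE),1/L]$, where $E\ge2$ is the number of local steps. The criterion is the worst-case long-run squared error of the global model under exact gradients. For every topology, every per-round constraint on the links, and every profile of client gradients at the optimum, it is order-optimal to activate the links that remove the most disagreement among the current models. This rule needs no knowledge of the data, while the matching lower bound covers schedules that know the losses completely. When a constant fraction of the data covered by each ES is covered by no other ES, a sorting rule suffices under a link budget, and the optimal error is the value of a transport problem. Under that condition, or when client weights are comparable, one adaptively chosen link per client matches unrestricted multi-connectivity up to a constant.

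**Index Terms**—Federated learning (FL); hierarchical FL; link activation; max-weight scheduling; optimal transport.

## I. Introduction

Federated learning over a cellular network usually has three tiers. Clients train locally, ESs average the models in their cells, and a cloud server (CS) occasionally averages over the network [2]. In this hierarchical FL (HFL), cells are isolated between cloud aggregations. Their models drift apart when their data are not identically distributed.

Liu et al. [1] proposed HHFL, in which clients in overlapping regions use coordinated multi-point (CoMP) links to several ESs. In their experiments, these links help when cells hold different data and are wasted otherwise. They suggested deactivating some links. They left the choice of links open, because it couples the data distribution, the topology and the resource constraints.

There are two difficulties. The value of a link depends on data that the scheduler cannot see. Moreover, the active links may change in every round and react to the training process, so no single mixing matrix describes the possible schedules.

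We show that the current models contain enough information to choose the links. Let $\mathcal A$ be any family of permitted link patterns, and let $h$ list the client gradients at the optimum. We define a quantity $\mathcal T$, depending on $\mathcal A$, $h$ and the cloud period. For step size $\eta$, in the regime described in the abstract,

$$
\inf_{\text{link policies}}\ \sup_{\text{losses with profile }h}\ \text{long-run squared error}\ =\ \Theta\!\left(\frac{\eta E}{\mu}\,\mathcal T\right).
$$

The contributions are the following.

1. **Upper bound.** Greedily removing disagreement attains this error for all $h$ simultaneously (Theorem 1). This bound holds for every $\eta\le1/L$ and every condition number. It allows stochastic gradients at the cost of an additive term.
2. **Lower bound.** In the stated regime, a single quadratic instance forces this error on every permitted schedule (Theorem 2).
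3. **The value of a link budget.** Suppose a constant fraction of the data covered by each ES is exclusive to it. Then, under a link budget, $\mathcal T$ is within constant factors of a transport cost (Theorem 3).
4. **The value of CoMP.** In the same regime, single links match arbitrary multi-connectivity up to a constant, if that coverage condition holds or client weights are comparable (Corollary 3). Without either condition, this can fail.

Section II gives the model and Section III the activation rules. Section IV states the bounds, and Section V evaluates them on examples. Sections VI and VII discuss earlier work and conclude. The longer proofs are in the Appendix.

## II. Preliminaries and Models

### A. The Learning Problem

There are $K$ clients with losses $F_i$ and weights $p_i>0$ that sum to one. Let $p_{\min}$ and $p_{\max}$ be the extreme weights. The objective $F=\sum_ip_iF_i$ has minimizer $w^\star$.

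- *Assumption 1:* Each $F_i$ is $L$-smooth.
- *Assumption 2:* Each $F_i$ is $\mu$-strongly convex, where $0<\mu\le L$.
- *Assumption 3:* Given the past, the stochastic gradient of client $i$ is unbiased with variance at most $\sigma_i^2$. We write $\sigma^2=\sum_ip_i\sigma_i^2$.

A *configuration* $v=(v_1,\dots,v_K)$ has one vector per client. With $|\cdot|$ the Euclidean norm, set

$$
\langle u,v\rangle=\sum_ip_i\,u_i\cdot v_i,\quad \|v\|^2=\langle v,v\rangle,\quad \bar v=\sum_ip_iv_i,\quad \operatorname{Var}(v)=\sum_ip_i|v_i-\bar v|^2 .
$$

The *gradient profile* is $h=(\nabla F_i(w^\star))_i$. It satisfies $\bar h=0$, and we put $\zeta=\|h\|$.

### B. HHFL with Link Activation

There are $N$ ESs. Client $i$ is covered by the set $S_i$ of ESs, and ES $n$ covers the set $C_n$ of clients. A *pattern* $A=(A_i)_i$ gives each client a nonempty set $A_i\subseteq S_i$ of active links.

Resource constraints are described by an arbitrary nonempty family $\mathcal A$ of patterns. It may encode a total budget, per-ES limits, or conflicts between links.

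Under pattern $A$, the edge and client aggregations of [1] are

$$
w_{(n)}=\frac1{\lozenge_n}\sum_{i:\,n\in A_i}\frac{p_i}{|A_i|}v_i,\qquad
(P_Av)_i=\frac1{|A_i|}\sum_{n\in A_i}w_{(n)}, \tag{1}
$$

where $\lozenge_n=\sum_{i:\,n\in A_i}p_i/|A_i|$. ESs with no active link are skipped.

All clients start from the same model. In round $r$, they take $E$ local gradient steps of size $\eta$, which turn $w_{r-1}$ into $v_r$. Then $w_r=P_rv_r$, where $P_r$ is as follows.

- If the cloud period $G$ divides $r$, then $P_r$ gives every client $\bar v_r$.
- Otherwise $P_r=P_A$ for a pattern $A\in\mathcal A$ chosen by a *policy*.

HHFL as proposed in [1] is the constant policy $A_i=S_i$. We write $\gamma=\eta E$. The *error floor* of a policy is $\limsup_{k\to\infty}\mathbb E|\bar w_{kG}-w^\star|^2$.

## III. Policy Design

### A. Motivation

The matrix $P_A$ is stochastic. It is self-adjoint for $\langle\cdot,\cdot\rangle$, because

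$$
p_i(P_A)_{ij}=\sum_{n\in A_i\cap A_j}\frac{p_ip_j}{|A_i||A_j|\lozenge_n}.
$$

Also $\langle v,P_Av\rangle=\sum_n\lozenge_n|w_{(n)}|^2$, so $0\preceq P_A\preceq I$. The *dissipation* $\mathcal D_A(v)=\langle v,(I-P_A)v\rangle$ satisfies

$$
\mathcal D_A(v)=\sum_{i<j}p_i(P_A)_{ij}|v_i-v_j|^2
=\min_{c_1,\dots,c_N}\sum_i\frac{p_i}{|A_i|}\sum_{n\in A_i}|v_i-c_n|^2 . \tag{2}
$$

It is the disagreement removed by edge aggregation. We write $\mathcal D_r(v)=\langle v,(I-P_r)v\rangle$, which equals $\operatorname{Var}(v)$ in cloud rounds.

Aggregation lowers the clients' mean squared distance to $w^\star$ by at least the dissipation, whatever $w^\star$ is. This suggests maximizing it. Define

$$
\Omega(v)=\max_{A\in\mathcal A}\mathcal D_A(v)\le\operatorname{Var}(v). \tag{3}
$$

For $\lambda\ge1$, a policy is *$\lambda$-greedy* if every non-cloud round satisfies

$$
\mathbb E[\mathcal D_r(v_r)\mid\text{the history up to }v_r]\ge\Omega(v_r)/\lambda. \tag{4}
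$$

Exact maximization is 1-greedy, although it may be expensive for a general family. We next give two efficient rules.

### B. Algorithm Design

Give each client a *home* ES $n(i)\in S_i$, for example its HFL association. Let $\mathcal A_B$ consist of the patterns in which at most $B$ clients use any non-home link. It contains every pattern with at most $B$ active non-home links, and $\mathcal A_K$ contains all patterns.

Let $X_n$ be the set of clients covered only by ES $n$, and write $p(Z)=\sum_{i\in Z}p_i$. The network is *$\vartheta$-anchored* if $p(X_n)\ge\vartheta\,p(C_n)>0$ for all $n$. With equal weights, the basic experimental network of [1] has $\vartheta=14/25$.

> **Algorithm 1 (farthest server).**
> 1. Each ES $n$ computes the weighted mean $z_n$ of the models in $X_n$.
> 2. Client $i$ receives the score $p_i\big(\max_{n\in S_i}|v_i-z_n|^2-|v_i-z_{n(i)}|^2\big)$.
> 3. Each of the $B$ highest-scoring clients connects to an ES attaining its maximum. All others connect to their home ES.

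> **Algorithm 2 (farthest pairs).**
> 1. Sort the pairs $\{i,j\}$ with $S_i\cap S_j\neq\emptyset$ by decreasing $|v_i-v_j|$.
> 2. Scan the list, and match a pair whenever both clients are still unmatched.
> 3. Each matched pair connects to a common ES. All other clients connect to their home ES.

Both rules activate exactly one link per client at each aggregation.

**Lemma 1.** *In a $\vartheta$-anchored network, Algorithm 1 is $(1/\vartheta)$-greedy for $\mathcal A_B$. In every network, Algorithm 2 is $(4p_{\max}/p_{\min})$-greedy for the family of all patterns.*

*Proof:* See Appendix A. ∎

**Remark 1.** Scheduling does not require the full models. Apply either rule to a fresh, shared Gaussian projection of the models to $O(\log K)$ dimensions. With probability at least $1/2$, all squared pairwise distances change by factors in $[1/2,3/2]$ [3]. By (2), condition (4) then holds with $6\lambda$ in place of $\lambda$.

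## IV. Performance Analysis

### A. Convergence Analysis

Averaging the largest possible dissipation over one cloud period gives

$$
\mathcal Q(v)=\Big(1-\frac1G\Big)\Omega(v)+\frac1G\operatorname{Var}(v).
$$

Our bounds depend on the data through the dual quantity

$$
\mathcal T=\mathcal T(h)=\max_v\{2\langle h,v\rangle-\mathcal Q(v)\}=\max_{\operatorname{Var}(v)>0}\frac{\langle h,v\rangle^2}{\mathcal Q(v)}. \tag{5}
$$

Since $\operatorname{Var}/G\le\mathcal Q\le\operatorname{Var}$, we have $\zeta^2\le\mathcal T\le G\zeta^2$. By (2), appending a zero coordinate to every $h_i$ does not change $\mathcal T$.

Put $f(v)=\sum_ip_iF_i(v_i)-F(w^\star)$ and $\nu=(1+\gamma L)\gamma\eta\sigma^2$.

**Lemma 2.** *Let the losses be convex, let Assumptions 1 and 3 hold, and let $\eta\le1/L$. For every square-integrable configuration $u$ determined before the local steps of round $r$,*

$$
\mathbb E\|v_r-u\|^2\le\mathbb E\|w_{r-1}-u\|^2+2\gamma\,\mathbb E[f(u)-f(v_r)]+\nu. \tag{6}
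$$

*For every configuration $u$,*

$$
\|w_r\|^2\le\|v_r\|^2-\mathcal D_r(v_r),\qquad \|w_r-u\|^2\le\|v_r-u\|^2+\mathcal D_r(u). \tag{7}
$$

*Proof:* See Appendix B. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and let $\eta\le1/L$. For every family $\mathcal A$, every $\lambda$-greedy policy and every multiple $R$ of $G$,*

$$
\mathbb E|\bar w_R-w^\star|^2\le\Big(1+\frac{\gamma\mu}3\Big)^{-R}|\bar w_0-w^\star|^2+\frac{32\lambda\gamma\,\mathcal T}{\mu}+\frac{4(1+\gamma L)\eta\sigma^2}{\mu}. \tag{8}
$$

*Proof:* See Appendix C. ∎

**Remark 2.** Neither the permitted step size nor the contraction rate depends on $G$ or on the topology. A family with one pattern gives a bound for ordinary HHFL. Its heterogeneity term grows at most linearly in $G$, whereas the bound in [1] contains $4^G$ and assumes bounded gradients.

The same argument covers label skew without strong convexity, for example logistic regression with bounded features.

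**Corollary 1.** *Let $F_i=\sum_cq_{ic}\ell_c$, where $q_{ic}$ is the proportion of class $c$ at client $i$ and each $\ell_c$ is convex, $L$-smooth and $H$-Lipschitz. Suppose that $F$ has a minimizer $w^\star$, Assumption 3 holds and $\eta\le1/L$. Define*

$$
\tilde q^{\,c}=\Big(q_{ic}-\sum_jp_jq_{jc}\Big)_i,\qquad \Lambda=\sum_c\sqrt{\mathcal T(\tilde q^{\,c})}.
$$

*For a $\lambda$-greedy policy and a multiple $R$ of $G$, the model $\hat w=R^{-1}\sum_{r=1}^R\bar w_r$ satisfies*

$$
\mathbb EF(\hat w)-F(w^\star)\le\frac{|\bar w_0-w^\star|^2}{\gamma R}+16\lambda\gamma H^2\Lambda^2+2(1+\gamma L)\eta\sigma^2 .
$$

*Proof:* See Appendix C. ∎

### B. A Lower Bound for All Policies

Fix a nonzero profile $h$ with $h_i\in\mathbb R^d$ and $\bar h=0$. The lower bound requires

$$
\eta\le\frac1L,\qquad \gamma L\ge\min\Big\{2,\frac{4\zeta^2}{\mathcal T}\Big\},\qquad \gamma\mu\le\Big(\frac{p_{\min}}{16G^2}\Big)^2. \tag{9}
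$$

These conditions hold for every $h$ when $2/(LE)\le\eta\le1/L$ and $L/\mu\ge256EG^4/p_{\min}^2$.

The hard instance is built from a configuration $\varphi$ with $\bar\varphi=0$ and $T=\langle h,\varphi\rangle>0$. Embed $\mathbb R^d$ in $\mathbb R^{d+1}$, and let $e$ be the new unit vector. Put $s=\sqrt{\gamma\mu/T}$ and $\xi_i=e-s\varphi_i$, and define

$$
F_i(w)=h_i\cdot w+\frac\mu2|w|^2+\frac{L-\mu}2\operatorname{dist}^2(w,\mathbb R\xi_i). \tag{10}
$$

These quadratics satisfy Assumptions 1 and 2. They have $w^\star=0$ and gradient profile $h$.

Each client has its own narrow valley, and the valleys are almost parallel. Moving along them lowers the average local loss. It creates disagreement proportional to $\varphi$, and we choose $\varphi$ so that no permitted pattern removes this disagreement quickly.

**Lemma 3.** *Suppose $T\ge\zeta^2$ and (9) holds with $T$ in place of $\mathcal T$. Train on (10) with exact gradients, from any starting model, with any sequence of patterns satisfying*

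$$
\limsup_{R\to\infty}\frac1R\sum_{r=1}^R\mathcal D_r(\varphi)\le T .
$$

*Then*

$$
\liminf_{k\to\infty}\frac1k\sum_{l=0}^{k-1}|\bar w_{lG}|\ge\frac1{16}\sqrt{\frac{\gamma T}\mu}.
$$

*Proof:* See Appendix D. ∎

**Theorem 2.** *For every family $\mathcal A$ and every nonzero profile $h$ satisfying (9), there are quadratic losses on $\mathbb R^{d+1}$, with profile $h$ and satisfying Assumptions 1 and 2, on which every policy run with exact gradients has error floor at least*

$$
\frac{\gamma\mathcal T}{256\mu}.
$$

*The policy may be randomized and adaptive, and may know the losses.*

*Proof:* Let $\varphi$ be a mean-zero maximizer of the first expression in (5). By homogeneity, $\langle h,\varphi\rangle=\mathcal Q(\varphi)=\mathcal T$. Under any policy, the average of $\mathcal D_r(\varphi)$ over each cloud period is at most $\mathcal Q(\varphi)$. Hence Lemma 3 applies to every realization with $T=\mathcal T$. Fatou's lemma and Jensen's inequality give the claim. ∎

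**Corollary 2.** *Assume (9) and exact gradients. Over all losses on $\mathbb R^{d+1}$ with profile $h$ that satisfy Assumptions 1 and 2, the minimax error floor is $\Theta(\gamma\mathcal T/\mu)$, with universal constants. Every $\lambda$-greedy policy attains it within a factor $O(\lambda)$, without knowing $h$.*

*Proof:* Combine Theorems 1 and 2. ∎

### C. Comparison between HFL, HHFL and Link Activation

#### 1) Error under a link budget

Define the cell weights, cell imbalances and within-cell heterogeneity by

$$
\pi_n=\sum_{i:\,n(i)=n}p_i,\qquad b_n=\sum_{i:\,n(i)=n}p_ih_i,\qquad \zeta_{\rm in}^2=\sum_ip_i\Big|h_i-\frac{b_{n(i)}}{\pi_{n(i)}}\Big|^2 .
$$

Write $\mathcal T_B$ for the value of (5) under $\mathcal A_B$. For HFL, splitting the variance into within-cell and between-cell parts gives

$$
\mathcal T_0=\zeta_{\rm in}^2+G\sum_n|b_n|^2/\pi_n .
$$

If all cells have the same data distribution, then $b=0$ and $\mathcal T_0=\zeta^2$. This is the smallest possible value, so no links can lower it.

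A *flow* $j$ sends a vector $j_{im}$ from ES $n(i)$ to ES $m$ through client $i$, for each $m\in S_i\setminus\{n(i)\}$. Its residual $\rho_n$ is $b_n$ plus the inflow at $n$ minus the outflow. The load of client $i$ is $J_i=p_i^{-1/2}\sum_m|j_{im}|$.

**Theorem 3.** *In a $\vartheta$-anchored network with $G\ge2$ and an integer budget $B\ge1$, we have $\mathcal W_B/4\le\mathcal T_B\le20\,\mathcal W_B/\vartheta$, where*

$$
\mathcal W_B=\zeta_{\rm in}^2+\min_j\Big\{G\sum_n\frac{|\rho_n|^2}{\pi_n}+\frac1B\Big(\sum_iJ_i\Big)^2+\sum_iJ_i^2\Big\}. \tag{11}
$$

*Proof:* See Appendix E. ∎

**Remark 3.** The first term in the braces charges for the imbalance left to the cloud. The second charges for transporting the rest with a limited budget. The third reflects the finite number of overlapping clients and causes saturation.

The minimum $\mathsf W$ of $\sum_iJ_i$ subject to $\rho=0$ is the vector earth mover's cost of the imbalances. Suppose it is finite and a minimizing flow satisfies $B\sum_iJ_i^2\le\mathsf W^2$. Then, for large $G$, the minimum in (11) is $\Theta(\mathsf W^2/B)$.

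#### 2) Resource consumption

HHFL uses $\sum_i|S_i|$ links per aggregation. Algorithms 1 and 2 use $K$, as HFL does.

**Corollary 3.** *Assume exact gradients, and assume (9) for the family of all patterns. The worst-case error floor of Algorithm 2 is at most $O(p_{\max}/p_{\min})$ times that of any policy, including HHFL with all links active. In a $\vartheta$-anchored network, Algorithm 1 with $B=K$ has the same property with factor $O(1/\vartheta)$.*

*Proof:* Combine Lemma 1 and Corollary 2. ∎

A client that changes ES between aggregations carries its model across the cell boundary, and this replaces simultaneous links. The comparison counts model transmissions. It does not count the signaling needed for re-association.

## V. Analytical Evaluation

### A. Setup

Consider a ring of $N\ge4$ cells with equal client weights and $G\ge2$. Each cell is home to $K/N$ clients. Of these, $k$ are also covered by the next ES, where $1\le k\le K/(3N)$. This network is $\frac12$-anchored and has $K_{\rm ov}=Nk$ overlapping clients.

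Let $g$ be a unit vector. Statements about error floors below assume exact gradients, $2/(LE)\le\eta\le1/L$, and the last condition in (9).

### B. Results and Analysis

*1) Impact of the budget and the overlap.* Let $h_i$ alternate between $g$ and $-g$ in runs of $\ell$ cells, where $2\ell$ divides $N$. For $B\ge1$,

$$
\mathcal T_B=\Theta\Big(\min\Big\{G,\ \frac{\ell^2K}{\min(B,K_{\rm ov})}\Big\}\Big).
$$

For the upper bound, use two flows in (11). One is $j=0$. The other cancels $b$ by sending at most $\ell/N$ across each boundary, shared equally among its $k$ clients.

For the lower bound, let $v_i$ be $h_i$ times the distance from its home cell to the nearest cell of opposite sign. Then $\langle h,v\rangle\ge\ell/4$, $\Omega(v)\le4\min(B,K_{\rm ov})/K$ and $\operatorname{Var}(v)\le\ell^2$. Substitute these in (5).

Thus, when $K_{\rm ov}\gg\ell^2K/G$, links begin to help at $B\approx\ell^2K/G$. The error then falls as $1/B$ until all overlapping clients are in use.

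*2) Schedules fixed in advance.* Let $B=1$ and $G\ge K$, and fix any periodic schedule. Some two adjacent cells have their three boundaries used in at most a fraction $3/N$ of the rounds. Put $h_i=g$ in one of them, $-g$ in the other, and $0$ elsewhere.

The time average of $\mathcal D_r(h)$ is at most $12/(NK)+2/(NG)\le14/(NK)$. Lemma 3 therefore applies with $\varphi=Kh/7$ and $T=2K/(7N)$. A flow through one client gives $\mathcal W_1\le2K/N^2$. Hence the schedule loses a factor of order at least $N$ against Algorithm 1 on this profile.

*3) Static selection with known data.* Let $B=1$, and put $g$ in cell 1, $-g$ in cell 3, and $0$ elsewhere. A fixed pattern joins at most two adjacent cells. Let $v$ equal $g$ on the component of cell 1 and $0$ elsewhere. Then (5) gives $\mathcal T\ge G/(2N)$ for that pattern. In contrast, $\mathcal W_1\le6K/N^2$. The loss from static deactivation is therefore unbounded as $G$ grows.

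*4) A network in which CoMP is needed.* For even $m$, let one client of weight $1/2$ be covered by $m$ ESs. Give each ES one exclusive client of weight $1/(2m)$. The heavy client has $h_i=0$, and the others are split equally between $g$ and $-g$.

With all links active, $\mathcal D_A\ge\operatorname{Var}/2$, so $\mathcal T\le2\zeta^2$. Every single-link pattern has $\mathcal D_A(h)\le\zeta^2/m$, so the family of these patterns has $\mathcal T\ge\zeta^2\min(m,G)/2$. Thus Corollary 3 cannot hold with a universal constant for all weights and topologies.

## VI. Related Work

**HFL and multi-ES designs:** Overlapping clients were used for cloud-free training in [4], [5], and were combined with a cloud in [1]. FedOC [6] assigns one relay client to each overlap along a chain of cells. Data-aware client association is studied in [7]. These works do not prove optimality among adaptive link schedules.

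**Gossip and topology design:** Koloskova et al. [8] analyze changing topologies through an expected consensus rate, with a step size that shrinks with that rate. Recent analyses refine the dependence on a fixed mixing matrix [9], [10]. MATCHA [11] optimizes activation probabilities under a budget using spectral connectivity, and Le Bars et al. [12] learn a topology from label proportions. Gradient-correction methods such as [13] remove the heterogeneity floor by changing the update and storing additional state. They lie outside our lower bound.

**State-dependent scheduling:** Greedily decreasing a quadratic potential is the idea behind max-weight scheduling [14]. Averaging with the most different neighbor appears in [15], and Verma et al. [16] prove convergence of subgradient methods that use such rules. To our knowledge, the new element here is optimality for each gradient profile against all schedules.

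**Proof techniques:** The relation between budgeted conductance design and optimal transport is due to Bouchitté and Buttazzo [17] in the continuum. Theorem 3 adapts it to finite client capacities and periodic cloud aggregation. Using a past iterate as the comparison point, as in Appendix C, comes from last-iterate analysis [18].

## VII. Conclusion

For ill-conditioned strongly convex HHFL with large constant steps, activating the links with the most disagreement is order-optimal for the worst-case error floor under exact gradients. This holds for every per-round resource constraint. In anchored networks, sorting suffices under a link budget, and a transport problem determines the order of the error.

The constants and the threshold on $L/\mu$ are not optimized. We have not proved optimality for steps below those allowed by (9), for noise-dominated training, or without strong convexity.

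## Appendix

### A. Proof of Lemma 1

*Algorithm 1.* Identify a single-link pattern with the map $a$ that sends each client to its ES. The algorithm maximizes $\sum_ip_i|v_i-z_{a(i)}|^2$ over the single-link patterns in $\mathcal A_B$. Call the maximum $U$. For every $A\in\mathcal A_B$, taking $c=z$ in (2) gives

$$
\mathcal D_A(v)\le\sum_ip_i\max_{n\in A_i}|v_i-z_n|^2\le U .
$$

Let $Z$ be the set of clients that the algorithm connects to ES $n$, so $X_n\subseteq Z\subseteq C_n$. Put $U_n=\sum_{i\in Z}p_i|v_i-z_n|^2$. The terms $p_i(v_i-z_n)$ sum to zero over $X_n$. By Cauchy–Schwarz, the dissipation at this ES is

$$
U_n-\frac1{p(Z)}\Big|\sum_{i\in Z\setminus X_n}p_i(v_i-z_n)\Big|^2\ge\frac{p(X_n)}{p(Z)}U_n\ge\vartheta U_n .
$$

The total dissipation is thus at least $\vartheta U\ge\vartheta\,\Omega(v)$. This also shows that $U\le\Omega(v)/\vartheta$.

*Algorithm 2.* Let $y_i$ be the squared distance from $v_i$ to its partner's model, or zero if $i$ is unmatched. The scanning order ensures $|v_i-v_j|^2\le y_i+y_j$ whenever $S_i\cap S_j\ne\emptyset$. By (2), every pattern has $\mathcal D_A(v)\le p_{\max}\sum_iy_i$.

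For the selected pattern, a matched pair contributes at least

$$
\min_c\{p_i|v_i-c|^2+p_j|v_j-c|^2\}\ge\tfrac12p_{\min}|v_i-v_j|^2
$$

to the last expression in (2). Its dissipation is therefore at least $\frac14p_{\min}\sum_iy_i$. ∎

### B. Proof of Lemma 2

The function $f$ is convex and $L$-smooth for $\langle\cdot,\cdot\rangle$, with gradient $(\nabla F_i(v_i))_i$. Let $x^0=w_{r-1},\dots,x^E=v_r$ be the local iterates, and put $z^k=x^k-\eta\nabla f(x^k)$.

Smoothness gives $f(z^k)\le f(x^k)-\frac\eta2\|\nabla f(x^k)\|^2$. Together with convexity, this yields

$$
\|z^k-u\|^2\le\|x^k-u\|^2+2\eta\,[f(u)-f(z^k)] .
$$

Passing from $z^k$ to $x^{k+1}$ adds centered noise. In expectation, it increases the squared distance to $u$ by at most $\eta^2\sigma^2$, and it increases $f$ by at most $L\eta^2\sigma^2/2$. Consequently,

$$
\mathbb Ef(v_r)\le\mathbb Ef(z^k)+EL\eta^2\sigma^2/2\qquad(0\le k<E).
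$$

Summing over $k$ gives (6), since $E\eta^2\sigma^2+E^2L\eta^3\sigma^2=\nu$.

For (7), put $M=I-P_r$ and $v=v_r$. Since $0\preceq M^2\preceq M$,

$$
\|v-Mv-u\|^2\le\|v-u\|^2-\langle v,Mv\rangle+2\langle u,Mv\rangle .
$$

Taking $u=0$ gives the first inequality. The second follows from $\langle v-u,M(v-u)\rangle\ge0$. ∎

### C. Proofs of Theorem 1 and Corollary 1

Translate so that $w^\star=0$. Write $f=\Phi+\psi$, where $\psi(v)=\langle h,v\rangle$. Then

$$
f(0)=0,\qquad \Phi(v)\ge\tfrac\mu2\|v\|^2,\qquad \psi(v)^2\le\mathcal T\mathcal Q(v).
$$

Number the rounds of one cloud period $1,\dots,G$, and define

$$
\mathsf O=\sum_{r<G}\mathbb E\,\Omega(v_r)+\mathbb E\operatorname{Var}(v_G),\qquad
\mathsf D=2\gamma\sum_{r\le G}\mathbb E\Phi(v_r),\qquad
\mathsf X=2\gamma\sum_{r\le G}\mathbb E|\psi(v_r)| .
$$

Summing (6) with $u=0$, and using (4) and (7), gives

$$
\mathbb E\|w_G\|^2\le\mathbb E\|w_0\|^2-\mathsf O/\lambda-\mathsf D+\mathsf X+G\nu. \tag{12}
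$$

*Step 1: Bounding $\mathsf X$.* The cloud removes variance only at the end of the period, so we compare each $v_r$ with $v_G$. Apply (6) and the second inequality in (7) with $u=v_r$, from the aggregation in round $r$ through the local steps of round $G$. Each intervening aggregation uses a pattern in $\mathcal A$, so

$$
\mathbb E\|v_G-v_r\|^2\le\sum_{k=r+1}^G\mathbb E\big[\Omega(v_r)+2\gamma(f(v_r)-f(v_k))+\nu\big].
$$

Average over $r$. The coefficient of $2\gamma f(v_r)$ becomes $(G-2r+1)/G\in[-1,1]$. Since $|f|\le\Phi+|\psi|$,

$$
\frac1G\sum_{r\le G}\mathbb E\|v_G-v_r\|^2\le\sum_{r<G}\mathbb E\,\Omega(v_r)+\mathsf D+\mathsf X+\frac{G\nu}2 .
$$

We have $\operatorname{Var}(v_r)\le2\operatorname{Var}(v_G)+2\|v_G-v_r\|^2$ and $\Omega(v_G)\le\operatorname{Var}(v_G)$. Hence

$$
\sum_{r\le G}\mathbb E\mathcal Q(v_r)\le3\mathsf O+2\mathsf D+2\mathsf X+G\nu .
$$

Young's inequality gives $2\gamma|\psi(v)|\le\mathcal Q(v)/(8\lambda)+8\lambda\gamma^2\mathcal T$. Sum this over the period, use $\lambda\ge1$, and rearrange:

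$$
\frac32\mathsf X\le\frac{3\mathsf O}{4\lambda}+\frac{\mathsf D}2+\frac{G\nu}4+16\lambda\gamma^2G\mathcal T. \tag{13}
$$

*Step 2: The case $\gamma\mu G\le1$.* Starting the derivation of (12) at $v_r$ gives

$$
\mathbb E\|w_G\|^2\le\mathbb E\|v_r\|^2+\mathsf X+G\nu .
$$

Multiply by $\gamma\mu$ and sum over $r$ to obtain $\gamma\mu G\,\mathbb E\|w_G\|^2\le\mathsf D+\mathsf X+G\nu$. Add half of this to (12) and apply (13):

$$
\Big(1+\frac{\gamma\mu G}2\Big)\mathbb E\|w_G\|^2\le\mathbb E\|w_0\|^2+G(16\lambda\gamma^2\mathcal T+2\nu).
$$

Here $1+\gamma\mu G/2\ge\exp(\gamma\mu G/3)\ge(1+\gamma\mu/3)^G$. Iterating over periods proves (8).

*Step 3: The case $\gamma\mu G>1$.* Now $\mathcal Q(v)\le\Omega(v)+\gamma\mu\|v\|^2$. Use $2\gamma|\psi|\le\mathcal Q/(2\lambda)+2\lambda\gamma^2\mathcal T$ in (6) with $u=0$. By (3), (4), (7) and $\|w_r\|\le\|v_r\|$, every round satisfies

$$
\Big(1+\frac{\gamma\mu}2\Big)\mathbb E\|w_r\|^2\le\mathbb E\|w_{r-1}\|^2+2\lambda\gamma^2\mathcal T+\nu .
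$$

This also implies (8). ∎

*Proof of Corollary 1.* Inequalities (12) and (13) used only two properties of the decomposition $f=\Phi+\psi$, namely $\Phi\ge0$ and $\psi^2\le\mathcal T\mathcal Q$. Take instead

$$
\Phi(v)=\sum_ip_iF(v_i)-F(w^\star),\qquad \psi(v)=\sum_c\big\langle\tilde q^{\,c},(\ell_c(v_i))_i\big\rangle .
$$

Both $\mathcal D_A$ and $\operatorname{Var}$ are nonnegative combinations of squared pairwise distances. Thus $\mathcal Q((\ell_c(v_i))_i)\le H^2\mathcal Q(v)$, and so $\psi^2\le H^2\Lambda^2\mathcal Q$. Inequalities (12) and (13) now give

$$
\mathsf D/2\le\mathbb E\|w_0\|^2-\mathbb E\|w_G\|^2+G(16\lambda\gamma^2H^2\Lambda^2+2\nu).
$$

Sum over periods, divide by $\gamma R$, and apply Jensen's inequality with $\bar w_r=\bar v_r$. ∎

### D. Proof of Lemma 3

The cloud rounds alone contribute $\|\varphi\|^2/G$ to the average in the hypothesis, so $\|\varphi\|^2\le GT$. Put $\delta=\sqrt{\gamma\mu G/p_{\min}}$. Then $s|\varphi_i|\le\delta$ for every $i$. By (9), $\gamma\mu\le\delta\le1/16$, and hence $\|\xi\|\le1.01$.

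Let $\Xi$ project the vector of each client $i$ onto $\mathbb R\xi_i$, and let $\Xi^\perp=I-\Xi$. Then $|\Xi_i^\perp e|\le\delta$ and $\|\Xi h\|\le\delta\zeta$. Define

$$
\varrho=(1-\eta L)^E,\qquad \gamma'=\eta\sum_{k<E}(1-\eta\mu)^k\in[0.99\gamma,\gamma].
$$

The local steps of a round map $w$ to $v$, where

$$
\Xi v=(1-\gamma'\mu)\,\Xi w-\gamma'\,\Xi h,\qquad \Xi^\perp v=\varrho\,\Xi^\perp w-\frac{1-\varrho}L\,\Xi^\perp h. \tag{14}
$$

This map is a strict contraction and aggregation does not increase norms, so the trajectory is bounded. Also $\|v\|\le\|w\|+\gamma\zeta$. Therefore every $v_r$ and $w_r$ in the period starting at $w_{lG}$ has norm at most

$$
\epsilon_l=|\bar w_{lG}|+G\gamma\zeta .
$$

*Step 1: The clients stay at nearly the same position along their valleys.* Fix a period and write $\epsilon=\epsilon_l$. At its start, all clients have the same last coordinate $y_0$, with $|y_0|\le\epsilon$.

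The local steps of one round change the configuration of last coordinates, in norm, by at most

$$
\|\Xi(v-w)\|+\delta\|v-w\|\le\gamma\mu\epsilon+\gamma\delta\zeta+2\delta\epsilon\le4\delta\epsilon .
$$

Aggregation does not increase its distance from the constant $y_0$.

For any $v=v_r$ in the period, put $t_i=\xi_i\cdot v_i/|\xi_i|^2=(\Xi_ie)\cdot v_i$. This differs from the last coordinate of $v_i$ by at most $\delta|v_i|$, so $\|t-y_0\|\le5G\delta\epsilon$.

Now $\langle\Xi h,v\rangle=\sum_ip_i(\xi_i\cdot h_i)t_i$. Moreover, $\langle\xi,h\rangle=-sT$ and $|\xi_i\cdot h_i|\le\delta|h_i|$. Hence

$$
|\langle\Xi h,v\rangle|\le sT\epsilon+5G\delta^2\zeta\epsilon\le\tfrac32\,sT\epsilon. \tag{15}
$$

The last step uses $G\delta^2\le\sqrt{\gamma\mu}/16$, $\zeta\le\sqrt T$ and $sT=\sqrt{\gamma\mu T}$.

*Step 2: Small error implies small dissipation.* By Cauchy–Schwarz, $\|\varrho x+y\|^2\le\|x\|^2+\|y\|^2/(1-\varrho^2)$. Using (14), the bound $1-\varrho\le\min(1,\gamma L)$, and (9), we obtain

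$$
\|\Xi^\perp v\|^2-\|\Xi^\perp w\|^2\le\frac{(1-\varrho)\zeta^2}{L^2}\le\frac{\gamma^2\zeta^2}{\max\{\gamma L,(\gamma L)^2\}}\le\frac{\gamma^2T}4 .
$$

Also $\|\Xi v+\gamma'\Xi h\|\le\|\Xi w\|$. With (15), this gives

$$
\|\Xi v\|^2-\|\Xi w\|^2\le2\gamma|\langle\Xi h,v\rangle|\le3\gamma sT\epsilon .
$$

Consider the first $k$ periods. Let $\bar\epsilon$ be the average of the $\epsilon_l$, and let $\bar{\mathcal D}$ be the average of $\mathcal D_r(v_r)$ over their rounds. Put

$$
u=\bar\epsilon\sqrt{\frac\mu{\gamma T}}=\frac{s\bar\epsilon}\gamma=\frac{\mu\bar\epsilon}{sT}.
$$

Adding the two bounds above and telescoping with (7) gives, as $k\to\infty$,

$$
\bar{\mathcal D}\le\gamma^2T\big(\tfrac14+3u\big)+o(1). \tag{16}
$$

*Step 3: Aggregation must undo the motion along the valleys.* By (14),

$$
\langle\xi,v_r-w_{r-1}\rangle=\gamma'\big(sT-\mu\langle\xi,w_{r-1}\rangle\big).
$$

Its average is at least $\gamma sT(0.99-1.01u)$. Since $I-P_r$ is positive semidefinite and vanishes on constant configurations,

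$$
\langle\xi,v_r-w_r\rangle=-s\langle\varphi,(I-P_r)v_r\rangle\le s\sqrt{\mathcal D_r(\varphi)\,\mathcal D_r(v_r)} .
$$

By Cauchy–Schwarz and the hypothesis, its average is at most $s\sqrt{T\bar{\mathcal D}}+o(1)$.

The two averages differ by $o(1)$, because their difference telescopes and the trajectory is bounded. Combining this with (16) yields

$$
0.99-1.01u\le\sqrt{\tfrac14+3u}+o(1).
$$

If $u\le1/8$, the left side exceeds $0.86$ and the square root is below $0.80$. Therefore $u>1/8$ for all large $k$.

Finally, (9) and $\zeta^2\le T$ give $G\gamma\zeta\le\frac1{16}\sqrt{\gamma T/\mu}$. Subtracting this from $\bar\epsilon$ proves the lemma. ∎

### E. Proof of Theorem 3

For a configuration $v$, let $c_n$ be the weighted mean of the models whose home is ES $n$. Put

$$
V=\sum_ip_i|v_i-c_{n(i)}|^2,\qquad Y(c)=\max_a\sum_ip_i|c_{n(i)}-c_{a(i)}|^2,
$$

where $a$ ranges over the single-link patterns in $\mathcal A_B$. Then $\operatorname{Var}(v)=V+\operatorname{Var}_\pi(c)$, where $\operatorname{Var}_\pi$ is the variance with weights $\pi_n$.

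*Step 1: Reduction to cells.* Using the centers $c_n$ in (2) gives $\Omega\le2V+2Y$. The home pattern gives $\Omega\ge V$.

Let $a$ attain $Y$, and take $z_n$ and $U$ from Appendix A. By anchoring and Jensen's inequality,

$$
\sum_ip_i|z_{a(i)}-c_{a(i)}|^2\le\frac1\vartheta\sum_np(X_n)|z_n-c_n|^2\le\frac V\vartheta .
$$

Passing from $c_{n(i)}$ to $c_{a(i)}$ through $v_i$ and $z_{a(i)}$ gives

$$
Y\le3(V+U+V/\vartheta)\le9\,\Omega/\vartheta .
$$

Set $\mathcal Q'=V+Y+\operatorname{Var}_\pi(c)/G$. For $G\ge2$, these bounds imply $\frac\vartheta{20}\mathcal Q'\le\mathcal Q\le2\mathcal Q'$. If $\mathcal T'$ is defined by (5) with $\mathcal Q'$ in place of $\mathcal Q$, then

$$
\mathcal T'/2\le\mathcal T_B\le20\,\mathcal T'/\vartheta .
$$

*Step 2: Duality.* The within-cell and between-cell parts of $v$ can be optimized separately. Since $\sum_nb_n=0$ and $Y$ is invariant under a common shift,

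$$
\mathcal T'=\zeta_{\rm in}^2+\max_c\Big\{2\sum_nb_n\cdot c_n-Y(c)-\frac1G\sum_n\pi_n|c_n|^2\Big\}.
$$

The function $Y(c)$ is the maximum of $\sum_{i,m}x_{im}p_i|c_{n(i)}-c_m|^2$ over the polytope

$$
x\ge0,\qquad x_i:=\sum_mx_{im}\le1,\qquad\sum_ix_i\le B .
$$

The resulting objective is concave in $c$ and linear in $x$, and the polytope is compact. By the minimax theorem, we may maximize over $c$ first. For fixed $x$, duality for a sum of convex quadratics gives the value

$$
\min_j\Big\{G\sum_n\frac{|\rho_n|^2}{\pi_n}+\sum_{i,m}\frac{|j_{im}|^2}{p_ix_{im}}\Big\},
$$

where $j_{im}=0$ is required if $x_{im}=0$.

*Step 3: Allocating the budget.* For fixed $j$ and $x_i$, the best split of $x_i$ among the links of client $i$ costs $J_i^2/x_i$. By Cauchy–Schwarz and $x_i\le1$,

$$
\sum_i\frac{J_i^2}{x_i}\ge\max\Big\{\frac1B\Big(\sum_iJ_i\Big)^2,\ \sum_iJ_i^2\Big\}.
$$

For $j\ne0$, the feasible choice $x_i=\min\{1,BJ_i/\sum_lJ_l\}$ costs at most the sum of these two terms. Hence $\mathcal W_B/2\le\mathcal T'\le\mathcal W_B$. Together with Step 1, this proves the theorem. ∎
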